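\documentclass[authoryear,a4paper,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\begin{frontmatter}
\title{The Limits of Pareto Improvement in Cake-Cutting with Single-Peaked Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how far an envy-free division of a cake can be improved when $n$ agents have single-peaked (triangular) value densities. With a common slope and distinct peaks, we construct problems in which every Pareto optimal improvement on the modified Wang--Wu mechanism of \cite{bko} leaves some agent valuing another piece $\Omega(\sqrt n)$ times as much as her own. This is tight: under the same assumptions, every envy-free allocation has a Pareto optimal improvement in which this ratio is $O(\sqrt n)$. With two slopes, the unavoidable ratio can approach $n-1$. If improvements must instead remain envy-free, they can come to a halt while all utilities could still be multiplied by a common factor. This factor is at most 10 under a common slope. Its worst case is $\Theta(\log n)$ when slopes are arbitrary and peaks may coincide.
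\end{abstract}
\end{frontmatter}

\section{Introduction}

A cake can always be divided in a way that is both envy-free and Pareto optimal \citep{weller}. One natural way to look for such a division is to start from an envy-free one and improve it without hurting anybody. \cite{bko} take this route for single-peaked preferences. They show that the envy-free mechanism of \cite{ww} can lose most of the attainable utility, and propose a modified Wang--Wu mechanism (MWW) that dominates it and is still envy-free. MWW is not Pareto optimal, so it is natural to ask whether the improvement can be completed.

We show that it cannot, even under their assumptions of a common slope and distinct peaks. Every Pareto optimal mechanism that dominates MWW sometimes makes one agent envy another by a factor of order $\sqrt n$ (Proposition \ref{p:lower}). No envy-free starting point is worse in order of magnitude, because each has a Pareto optimal improvement in which this factor is at most $42\sqrt n$ (Proposition \ref{p:upper}). With two slopes the factor can approach $n-1$ (Proposition \ref{p:two}). We then keep envy-freeness and give up efficiency. When no envy-free improvement is left, the factor by which all utilities can still be raised is bounded under a common slope, and is $\Theta(\log n)$ in the worst case over all single-peaked problems (Propositions \ref{p:lossupper} and \ref{p:losslower}, Table \ref{t:summary}).

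That Pareto improvements can create envy is well known for exchange economies \citep{fk,gs}. In cake-cutting, the closest work is by \cite{brams}, who give piecewise constant valuations for which no welfare-maximizing envy-free allocation is Pareto optimal. The losses in their examples are small, as \cite{cgps} observe. On the positive side, \cite{br} show that every connected envy-free allocation is Pareto optimal when densities are positive and have monotone likelihood ratios. To our knowledge, no bound of either kind studied here has been given for single-peaked preferences.\footnote{Neither quantity is a price of fairness \citep{bft,ckkk}. That price compares fair allocations with the utilitarian optimum, which may leave many agents with nothing. In our comparisons nobody may lose.}

\section{Model}

We use the model of \cite{ww} and \cite{bko}. The cake $[0,1]$ is divided among agents $1,\dots,n$. A \emph{piece} $P$ is a finite union of intervals, and $|P|$ is its length. We ignore finite sets of points. Agent $i$ values $P$ at $V_i(P)=\int_P v_i$, where
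\[
v_i(x)=\max\{0,\;h_i-k_i|x-p_i|\},\qquad p_i\in[0,1],\quad k_i>0,\quad V_i([0,1])=1 .
\]
We call $p_i$ her peak and $k_i$ her slope. Her support is $U_i=[l_i,r_i]$, and the supports cover the cake. There is a \emph{common slope} if $k_i=k$ for all $i$. In examples we rescale the cake and the densities when convenient.

An \emph{allocation} $X=(X_1,\dots,X_n)$ partitions the cake into pieces. It is \emph{envy-free} (EF) if $V_i(X_i)\ge V_i(X_j)$ for all $i,j$, which implies $V_i(X_i)\ge 1/n$. It is \emph{non-wasteful} if $X_i\subseteq U_i$ for all $i$. An allocation $Y$ is an \emph{improvement} on $X$ if $V_i(Y_i)\ge V_i(X_i)$ for all $i$, and it \emph{Pareto dominates} $X$ if in addition some inequality is strict. An undominated allocation is \emph{Pareto optimal} (PO). An EF allocation that no EF allocation dominates is \emph{constrained optimal}.

For an allocation with positive utilities, the \emph{envy ratio} and the \emph{loss factor} are
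\[
ER(X)=\max_{i,j}\frac{V_i(X_j)}{V_i(X_i)},\qquad
LF(X)=\sup_Y\,\min_i\frac{V_i(Y_i)}{V_i(X_i)} .
\]
The first equals 1 at EF allocations and the second equals 1 at PO allocations.\footnote{Constrained optimality is studied in a different model by \cite{ahlz}. The loss factor is the usual measure of approximate Pareto efficiency; see, e.g., \cite{ilwm}.}

On an interval where all densities are linear, a subset that is symmetric about the midpoint carries the same fraction of the length and of every agent's value. By this observation of \cite{ww}, any piece can be \emph{shared} in prescribed proportions that hold for length and for all valuations at once. The Wang--Wu mechanism shares the cake equally among all agents. MWW shares each part equally among the agents who value it. It is EF and non-wasteful, and gives agent $i$ the utility $\int v_i/\nu$, where $\nu(x)$ is the number of agents with positive density at $x$.

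Every wasteful EF allocation is Pareto dominated by a non-wasteful EF one. Indeed, take $X_i\setminus U_i$ away from each agent and share this cake as MWW does. Neither step creates envy.

Finally, let $f\ge0$ be concave on an interval $J$, with maximum $G>0$. Comparing $f$ with the triangle of height $G$ below it gives, for all $\eta>0$ and all pieces $P\subseteq J$,
\begin{equation}\label{e:concave}
|\{x\in J: f(x)<\eta G\}|\le\eta|J|
\qquad\text{and}\qquad
\int_P f\ge\frac{G|P|^2}{2|J|}.
\end{equation}
In particular, $|U_i|\le 2/h_i$.

\section{Results}

An allocation is \emph{peak-preserving} if each agent receives one interval and the intervals are ordered as the peaks are. With a common slope and distinct peaks, an allocation is PO if and only if it is non-wasteful and peak-preserving \citep[Proposition 2]{bko}. We also need the monotone likelihood ratio property behind this characterization \citep[cf.][]{br}.

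\begin{lemma}\label{l:order}
Let $k_i=k_j=k$. Then $h_i\le2h_j$. If moreover $p_i<p_j$, then $l_i\le l_j$, $r_i\le r_j$, and
\begin{equation}\label{e:mlr}
v_j(x)v_i(y)\le v_i(x)v_j(y)\qquad\text{whenever }x\le y,
\end{equation}
and $X_i$ lies to the left of $X_j$ in every PO allocation $X$.
\end{lemma}

\begin{proof}
Let $F(h)=\int_0^1\max\{0,h-kx\}\,dx$. The points of the cake within distance $s$ of a peak have total length between $\min\{s,1\}$ and $2\min\{s,1\}$. Hence $F(h_i)\le1\le2F(h_j)\le F(2h_j)$, and so $h_i\le2h_j$.

Let $p_i<p_j$, and write $v_i(x)=k\max\{0,\min\{x-\alpha_i,\beta_i-x\}\}$ with $\alpha_i+\beta_i=2p_i$, and likewise for $j$. If $\alpha_i\ge\alpha_j$, then $\beta_i<\beta_j$, so $v_i\le v_j$ with strict inequality near $p_j$. This contradicts the normalization. Thus $\alpha_i<\alpha_j$ and, symmetrically, $\beta_i<\beta_j$. Checking the ranges $x\le p_i$, $p_i\le x\le p_j$ and $x\ge p_j$ shows that $v_j/v_i$ is strictly increasing on $(\alpha_j,\beta_i)$. This gives \eqref{e:mlr}, whose left side vanishes unless $x$ and $y$ both lie in that interval.

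A PO allocation is non-wasteful. So if an interval of $X_j$ lay to the left of an interval of $X_i$, both would lie in $U_i\cap U_j$. Exchanging parts of them that $i$ values equally would strictly benefit $j$.
\end{proof}

Our first Proposition shows that MWW cannot be made efficient without large envy. Given $n$, the integer $b$ can be taken close to $\sqrt n/2$.

\begin{proposition}\label{p:lower}
Let $b\ge1$ be an integer and $n\ge4b^2+3b$. There is a problem with $n$ agents, a common slope and distinct peaks in which every PO improvement $X$ on the MWW allocation has $ER(X)>b/16$.
\end{proposition}

\begin{proof}
Let $\delta=(2b)^{-1/2}$. On the cake $[\delta-2,\delta+2]$, take three groups of agents with densities of the form $\max\{0,1-|x-p|\}$:
\begin{center}
\begin{tabular}{lccc}
\toprule
Group & $A$ & $B$ & $C$\\
\midrule
Size & $3b$ & $b$ & $n-4b$\\
Support & $[\delta-2,\delta]$ & $[0,2]$ & $[\delta,\delta+2]$\\
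\bottomrule
\end{tabular}
\end{center}
Make the peaks distinct by moving each by at most $\eta$, keeping the union of the supports fixed. Suppose that, along a sequence $\eta\to0$, there are PO improvements on MWW with envy ratio at most $b/16$. They are peak-preserving, and along a subsequence their cut points converge. The MWW utilities converge too, by dominated convergence. So the unperturbed problem has an improvement on MWW with envy ratio at most $b/16$ in which each agent receives an interval and the groups appear in the order $A,B,C$. Let $[\alpha,\beta]$ be the part held by $B$.

Group $A$ values $[0,\delta]$ at $\delta^2/2$, and MWW gives a quarter of that interval to $B$. So $A$ must obtain a total utility of at least $1-\delta^2/8$, which forces $\alpha\ge\delta/2$. Its last member obtains at least
\[
\frac{1-\delta^2/8}{3b}\ge\frac5{16b}>\frac{\delta^2}{2},
\]
so her interval begins to the left of 0. It therefore contains $[0,\delta/2]$, which the members of $B$ value at $\delta^2/8$.

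MWW gives group $C$ a total utility of at least $1-b/(n-3b)\ge1-\delta^2/2$. This forces $\beta\le2\delta$. The total utility of $B$ is then at most $\int_{\delta/2}^{2\delta}x\,dx=15\delta^2/8$, and one of its members obtains at most $15\delta^2/(8b)$. The envy ratio is at least $b/15$, a contradiction.
\end{proof}

In this example, MWW spreads the claim of group $A$ on the overlap $[0,\delta]$ over $3b$ agents, whereas efficiency puts all of it in the hands of one. Group $C$ prevents $B$ from being compensated. We next show that, under the same assumptions, no EF starting point does worse than order $\sqrt n$.

\begin{proposition}\label{p:upper}
With a common slope and distinct peaks, every EF allocation has a PO improvement $X$ such that
\begin{equation}\label{e:root}
V_j(X_i)\le42\sqrt{V_j(X_j)}
\end{equation}
for all $i,j$. In particular, $ER(X)\le42\sqrt n$.
\end{proposition}

\begin{proof}
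The last claim follows from \eqref{e:root} and $V_j(X_j)\ge1/n$. Index the agents by increasing peak. Let $M$ be the EF allocation, which we may assume to be non-wasteful, and put $m_i=V_i(M_i)$.

Call cuts $0=c_0\le\dots\le c_n=1$ \emph{admissible} if $X_i=[c_{i-1},c_i]$ satisfies $X_i\subseteq U_i$ and $V_i(X_i)\ge m_i$ for every $i$. Admissible cuts define a PO improvement on $M$. Call agent $i$ \emph{tight} if $V_i(X_i)=m_i$. Put $S_i=M_1\cup\dots\cup M_i\subseteq[0,r_i]$ and
\[
D_i(j)=V_j([0,c_i])-V_j(S_i)=V_j(P_i)-V_j(Q_i),
\]
where $P_i=[0,c_i]\setminus S_i$ and $Q_i=S_i\setminus[0,c_i]$. Integrating \eqref{e:mlr} gives
\begin{equation}\label{e:sets}
V_{j'}(P)V_j(Q)\le V_j(P)V_{j'}(Q)\quad\text{if $j\le j'$ and $P$ lies to the left of $Q$.}
\end{equation}
We use three properties of $D$.
\begin{enumerate}
\item[(a)] If $i$ is tight, then $D_i(i)=D_{i-1}(i)$.
\item[(b)] If $c_i\le r_i$ and $D_i(i)\le0$, then $D_i(j)\le0$ for all $j>i$.
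\item[(c)] If the cuts are admissible and $D_i(j)<0$ for some $j\le i$, then $c_i<r_i$, $i<n$ and $D_i(i+1)<0$.
\end{enumerate}
Property (a) is immediate. Property (b) follows from \eqref{e:sets} if $V_i(Q_i)>0$. Otherwise $V_i(P_i)=0$, so $P_i\subseteq[0,l_i]$ and $V_j(P_i)=0$. In (c), $Q_i\subseteq[c_i,r_i]$ has positive length, so $c_i<r_i$ and $i<n$. Since $[c_i,r_i]\subseteq U_{i+1}$, we have $V_{i+1}(Q_i)>0$, and \eqref{e:sets} gives $D_i(i+1)<0$.

\medskip\noindent\emph{Step 1. Let the cuts be admissible and let $i$ be tight. If $j>i$ and $D_i(j)\le0$, or if $j<i$ and $D_{i-1}(j)\ge0$, then \eqref{e:root} holds strictly.}

Reflecting the cake exchanges the two cases, so let $j>i$. We may assume $c_i>l_j$, as otherwise $V_j(X_i)=0$. Put $J=[l_j,c_i]\subseteq U_i\cap U_j$, $\delta=|J|$ and $G=\max_J v_j$. By \eqref{e:concave}, $G\delta\le2$.

Suppose that $m_i\le\tau v_i(y)$ for some $y\in J$ and $\tau>0$. Since $i$ is tight, \eqref{e:concave} gives $m_i\ge v_i(y)|X_i\cap J|^2/(2\delta)$. Therefore
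\begin{equation}\label{e:tau}
V_j(X_i)^2\le G^2|X_i\cap J|^2\le2G^2\delta\tau .
\end{equation}
It remains to find suitable $y$ and $\tau$.

If $G>2k\delta$, then $v_j(l_j)>G/2$, so $l_j=0$. By \eqref{e:mlr} and the envy-freeness of $M$,
\[
m_i\le\frac{v_i(0)}{v_j(0)}V_j(M_i)\le\frac{2m_j}{G}v_i(0).
\]
Then \eqref{e:tau} gives $V_j(X_i)^2\le8m_j$.

If $G\le2k\delta$, put $y=l_j+\delta/3$ and $z=l_j+2\delta/3$. By concavity, $v_j(y)$ and $v_j(z)$ are at least $G/3$, and $V_j([z,c_i])\ge G\delta/18$. Let $T=\{s\le i:r_s>z\}$. Among agents $1,\dots,i$, only those in $T$ hold cake beyond $z$ in $M$. Hence $D_i(j)\le0$ and envy-freeness imply
\[
G\delta/18\le V_j([z,c_i])\le\sum_{s\in T}V_j(M_s)\le|T|\,m_j .
\]
Every agent in $T$ has a support containing $[l_j,z]$. With $H=\max_s h_s$, Lemma \ref{l:order} shows that each support has length at most $4/H$. The supports of $T$ thus lie in an interval of length $8/H$, and $\sum_{s\in T}m_s\le8$. So some $s\in T$ has $m_s\le144m_j/(G\delta)$. Also $v_s(y)\ge k\delta/3\ge G/6$, because $U_s$ extends at least $\delta/3$ to each side of $y$.

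Now use \eqref{e:mlr} to compare $v_i$ with $v_s$ on $[0,y]$ and with $v_j$ on $[y,1]$. As neither $s$ nor $j$ envies $i$ in $M$,
\[
m_i\le v_i(y)\left(\frac{m_s}{v_s(y)}+\frac{m_j}{v_j(y)}\right)
\le v_i(y)\left(\frac{864}{G^2\delta}+\frac3G\right)m_j .
\]
Then \eqref{e:tau} gives $V_j(X_i)^2\le1740m_j$. In both cases $V_j(X_i)^2<42^2\,V_j(X_j)$.

\medskip\noindent\emph{Step 2. Some admissible cuts satisfy \eqref{e:root} for all $i<j$.}

We adapt the leftmost leaves mechanism used by \cite{bko}. Suppose that $c_{i-1}\in U_i$ and $D_{i-1}(i)\le0$, as holds for $i=1$. Then $V_i([c_{i-1},1])\ge1-V_i(S_{i-1})\ge m_i$. If $i=n$, set $c_n=1$. Otherwise let $c'\le r_i$ be the first point with $V_i([c_{i-1},c'])=m_i$, and set $c_i=\max\{c',l_{i+1}\}$. The supports cover the cake, so $c_i\in[l_{i+1},r_i]\subseteq U_{i+1}$.

If $c_i=c'$, then $i$ is tight, and (a) and (b) give $D_i(j)\le0$ for all $j>i$. If $c_i=l_{i+1}$, then every $j>i$ values $[0,c_i]$ at zero, and again $D_i(j)\le0$. So the construction continues and yields admissible cuts. For $i<j$, inequality \eqref{e:root} follows from Step 1 in the first case and is trivial in the second.

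\medskip\noindent\emph{Step 3. Moving the cuts to the right.}

The admissible cuts that satisfy \eqref{e:root} for all $i<j$ form a nonempty compact set. Choose a member that maximizes $\sum_i c_i$, and suppose that some agent $j$ violates \eqref{e:root}. Let $X_q$ be the leftmost of the pieces she values most. Then \eqref{e:root} fails for $X_q$, and $q>j$.

For $i<q\le j'$, inequality \eqref{e:sets} gives
\[
V_{j'}(X_i)\le\frac{V_j(X_i)}{V_j(X_q)}V_{j'}(X_q)<42\sqrt{V_{j'}(X_{j'})}.
\]
If $q$ is tight, then $D_{q-1}(j)<0$ by Step 1. Applying (c) and (a) in turn, every agent $i$ in the run of tight agents starting at $q$ has $D_i(i)<0$, $c_i<r_i$ and $i<n$. Thus, whether or not $q$ is tight, there is a first agent $t\ge q$ who is not tight. By (b) and Step 1, the constraint of $j'$ towards $i$ is also strict when $q\le i<t$ and $j'>i$.

Increase $c_{q-1}$ slightly. This is possible because $V_j(X_q)>0$ implies $c_{q-1}<r_j\le r_{q-1}$. Increase $c_q,\dots,c_{t-1}$ so that agents $q,\dots,t-1$ remain tight. These cuts move continuously, since $l_i<c_i<r_i$ for these agents. For a small change, agent $t$ keeps more than $m_t$ and the cuts remain admissible.

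Consider the constraint of $j'$ towards $i<j'$. If $j'<q$, then $X_i$ is unchanged and $X_{j'}$ has not shrunk. If $i\ge t$, then $X_{j'}$ is unchanged and $X_i$ has not grown. All other such constraints were strict, so they still hold. This contradicts maximality.
\end{proof}

Two queries per agent reveal all densities \citep{ww}. Propositions \ref{p:lower} and \ref{p:upper} therefore show that, with a common slope and distinct peaks, the best envy ratio that a PO mechanism dominating MWW can guarantee is $\Theta(\sqrt n)$.\footnote{As usual in the query model, computation is free. The lower bound holds for any number of queries. It concerns exact Pareto optimality and, like Proposition \ref{p:two}, uses peaks that are distinct but close.}

The common slope cannot be dropped from Proposition \ref{p:upper}. Every improvement on an EF allocation gives each agent at least $1/n$, so its envy ratio is at most $n-1$. A single agent with a different slope makes this trivial bound sharp.

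\begin{proposition}\label{p:two}
For all $n\ge3$ and $\varepsilon>0$, there is a problem with two slopes and an EF allocation whose PO improvements all have envy ratio above $n-1-\varepsilon$. In the same problem, all PO improvements on MWW have envy ratio above $n/2-1-\varepsilon$.
\end{proposition}

\begin{proof}
On the cake $[0,2+\eta]$, let $v_i(x)=\max\{0,1-|x-p_i|\}$ for $i<n$, where $1=p_1<\dots<p_{n-1}=1+\eta$. With $w=1/(2n)$, let $v_n(x)=\max\{0,w-|x-w|\}/w^2$. Then $v_n\le v_1/w^2$, with equality on $[0,w]$.

Let $M$ give agent $n$ a part of $[0,w]$ that she values at $1/n$, and share the rest equally among the others. Agent $n$ values every piece at $1/n$, and the others value hers at no more than $w^2/n$. So $M$ is EF.

As $\eta\to0$, agents $1,\dots,n-1$ obtain a total utility of $1-\gamma w^2/n+o(1)$, where $\gamma=1$ for $M$ and $\gamma=2$ for MWW. Their densities converge uniformly to $v_1$. Hence every improvement $X$ has $V_1(X_n)\le\gamma w^2/n+o(1)$, and so $V_n(X_n)\le\gamma/n+o(1)$.

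Since $V_1(X_1)\ge1/n>V_1([0,2w])$, the piece $X_1$ extends beyond $2w$. If $X$ is PO, Lemma \ref{l:order} then shows that agents $2,\dots,n-1$ receive none of $U_n=[0,2w]$. Thus $V_n(X_1)=1-V_n(X_n)$, and $ER(X)\ge n/\gamma-1-o(1)$.
\end{proof}

\section{Improvements that preserve envy-freeness}

Suppose now that we accept only EF improvements. Starting from the Wang--Wu allocation, which gives everybody exactly $1/n$, we can reach any EF allocation, and we must stop at the constrained optimal ones. The Wang--Wu allocation has loss factor $n$ when the supports do not overlap. We determine how much of this loss can remain. Peaks may coincide in this section.

\begin{proposition}\label{p:lossupper}
Let $X$ be EF and non-wasteful, as every constrained optimal allocation is. Then $LF(X)\le192\lceil\log_2(4n^2)\rceil$. With a common slope, $LF(X)\le10$.
\end{proposition}

\begin{proof}
Put $e_j=V_j(X_j)/h_j\le1$. Suppose that $Y$ multiplies every utility by at least $\rho>0$. Then $|Y_j\cap U_j|\ge\rho e_j$ for all $j$.

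With a common slope, let $i$ minimize $e_i$, and let $T$ be the set of agents whose supports meet $U_i$. Then $1=\sum_{j\in T}V_i(X_j)\le|T|h_ie_i$. By Lemma \ref{l:order}, the supports of $T$ lie in an interval of length $2/h_i+2\cdot4/h_i$. So $\rho/h_i\le\rho|T|e_i\le10/h_i$.

With arbitrary slopes, note that $|X_j|\le2/h_j\le2ne_j$. The agents with $e_j\le1/(4n^2)$ therefore hold at most half of the cake. Divide the others into $K=\lceil\log_2(4n^2)\rceil$ classes, within each of which the $e_j$ differ by a factor of at most 2.

Fix a nonempty class $T$ and put $\sigma=\sum_{j\in T}e_j$. Choose a smallest set $I\subseteq T$ whose supports cover those of $T$. No point lies in three supports from $I$, so their lengths sum to at most 2. Also, each $U_j$ with $j\in T$ meets at most three of them: if it met four, it could replace the middle two.

By \eqref{e:concave}, the sets $\{x\in U_i:v_i(x)<\eta h_i\}$ with $i\in I$ have total length at most $2\eta$. For $i\in I$ and $j\in T$, envy-freeness gives $|X_j\cap\{v_i\ge\eta h_i\}|\le e_i/\eta\le2e_j/\eta$. Taking $\eta=\sqrt{3\sigma}$, we obtain
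\[
\sum_{j\in T}|X_j|\le2\eta+6\sigma/\eta=4\sqrt{3\sigma}.
\]
The values of $\sigma$ sum to at most $1/\rho$ over all classes. The Cauchy--Schwarz inequality gives $1/2\le4\sqrt{3K/\rho}$, that is, $\rho\le192K$.
\end{proof}

The logarithm is necessary. In the following example, agents are kept near the ends of their supports because a larger group with similar preferences would envy any better piece.

\begin{proposition}\label{p:losslower}
There is a constant $C$ such that, for every $R=2^L$ with $L\ge1$ an integer, some single-peaked problem with at most $e^{CR}$ agents has a constrained optimal allocation $X$ with $LF(X)\ge R/9$. Hence, over problems with at most $n$ agents and arbitrary peaks and slopes, the worst loss factor of a constrained optimal allocation is $\Theta(\log n)$.
\end{proposition}

\begin{proof}
The second claim follows from the first and Proposition \ref{p:lossupper}. Put $N_0=1$ and, for $0\le s<L$,
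\[
d_s=\lceil4R(3/4)^s\rceil\ge4,\qquad N_{s+1}=4^sd_s^23^{d_s}N_s .
\]
Put also $N_{L+1}=3\cdot4^LN_L$, and $B_s=4N_{s+1}/N_{s-1}$ for $1\le s\le L$.

\medskip\noindent\emph{Step 1. Construction.}
The agents form \emph{colonies} of levels $0,\dots,L$, which live on nested intervals. A colony consists of several \emph{types} of identical agents. We assign cake to types. Once all agents are defined, each type shares its cake equally among its members, in the sense of Section 2.

A colony of level $s<L$ and its descendants will leave part of its interval unassigned. This \emph{residue} will be symmetric about the midpoint and have relative length $\varepsilon_{s+1}$, where $\varepsilon_0=1$ and $4^{-s}\le\varepsilon_s\le2^{-s}$.

To build a colony of level $s<L$, write $d=d_s$ and $\varepsilon=\varepsilon_s$, and choose coordinates in which its interval is $[-2d,2d]$. Let $z\in(0,2]$ solve $2dz-z^2=2d\varepsilon$. Cut the complement of $[-z,z]$ at the integers into at most $4d$ segments. If $s=0$, call all this cake \emph{free}. If $s\ge1$, split each segment into $B_s$ equal intervals, place a colony of level $s-1$ on each, and call their residues free. In both cases the free part of a segment carries the fraction $\varepsilon$ of the integral of any linear function on that segment.

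The colony has types $j=d,\dots,2d$, with densities and sizes
\[
f_j(x)=\max\{0,j-|x|\},\qquad n_j=3^{2d-j}N_s\ \ (j>d),\qquad n_d=2d\,n_{d+1}.
\]
Type $d$ receives $[-z,z]$, which it values at $2d\varepsilon$. Each type $j>d$ receives the free cake with $j-2\le|x|\le j-1$, which it values at $3\varepsilon$. The remaining free cake is the residue. It is symmetric, and $\varepsilon_{s+1}=\varepsilon(d-z)/(2d)$ lies between $\varepsilon/4$ and $\varepsilon/2$, as required.

There is one colony of level $L$, which lives on $[0,1]$. Write $\varepsilon=\varepsilon_L$ and $z=(1+2\varepsilon)^{-1/2}$. Split $[0,z]$ into $B_L$ equal intervals and place a colony of level $L-1$ on each. The first type has $2N_L$ agents with density $x$ and receives $[z,1]$. The second has $N_L$ agents with density $1+x$ and receives the residues. This completes the allocation $X$. After normalization, all densities are single-peaked.

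At every level $s\le L$, each type has at least $N_s$ members. The choice of $N_{s+1}$ ensures that a colony has at most $N_{s+1}$ members, each with normalized utility at least $1/N_{s+1}$. We have
\[
\ln N_{L+1}=O\Big(L^2+\sum_s d_s\Big)=O(R),\qquad \prod_{s=1}^L B_s\le4^LN_LN_{L+1}.
\]
Each level has at most $\prod_s B_s\cdot\prod_s4d_s$ colonies, so there are $e^{O(R)}$ agents in all.

\medskip\noindent\emph{Step 2. $X$ is envy-free.}
Within a colony of level $s<L$, type $j$ values the cake of type $j'>d$ at $(2(j-j')+3)\varepsilon$ if $j'\le j+1$, and at zero otherwise. Since $(2t+3)/3^t\le3$ for all integers $t\ge-1$, there is no envy among the types above $d$. A member of type $d$ values both her own piece and a piece of type $d+1$ at $\varepsilon/n_{d+1}$. On $[-z,z]$ we have $f_j\le3f_d$, so type $j>d$ values a piece of type $d$ at no more than $3\varepsilon/n_{d+1}\le3\varepsilon/n_j$.

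At level $L$, the first type values the pieces of both types at $\varepsilon z^2/(2N_L)$. The second type then prefers its own, because $(1+x)/x$ is decreasing. Note that, in every colony, each type but the last is exactly indifferent between its own pieces and those of the next type.

Now take an agent in a colony of level $s$ on an interval $I$, with lengths measured on the cake $[0,1]$. Outside her colony, only members of ancestor and descendant colonies hold cake in $I$. An ancestor's piece is one of at least $N_{s+1}$ equal shares, so she values it at no more than $1/N_{s+1}$.

A piece in a colony of level $s'$ on $I'$ has length at most $|I'|/N_{s'}$. For a child $I'$ of $I$,
\[
\frac{|I'|}{N_{s-1}}\le\frac{|I|}{4N_{s+1}}\le\frac{|I|}{N_s}.
\]
By iteration, every descendant's piece has length at most $|I|/(4N_{s+1})$. Her normalized density is at most $4/|I|$, so she values such a piece at no more than $1/N_{s+1}$ as well.

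\medskip\noindent\emph{Step 3. $X$ is constrained optimal.}
Let $Z$ be an EF improvement on $X$. Fix a colony, work in its coordinates, and renumber its types $0,\dots,t$ in the order above. Let $X^j$ and $Z^j$ be the cake held by type $j$. Put $W_j=\int_{Z^j}f_j$ and $\Delta_j=W_j-\int_{X^j}f_j\ge0$.

For $j\ge1$ we have $f_j-f_{j-1}\le1$ on the whole cake. Since type $j-1$ does not envy type $j$ in $Z$,
\[
|Z^j|\ge\int_{Z^j}(f_j-f_{j-1})\ge W_j-\frac{n_j}{n_{j-1}}W_{j-1}.
\]
With $X$ in place of $Z$ both inequalities are equalities: $f_j-f_{j-1}=1$ on $X^j$, and type $j-1$ is indifferent by Step 2.

Moreover, $X^0=\{f_0\ge y\}$ for some $y$ with $0<y<n_0/n_1$. (Take $y=d-z$ below level $L$, and $y=z$ at level $L$.) This set maximizes the integral of $f_0-y$, so $|Z^0|-|X^0|\ge\Delta_0/y$. Summing,
\[
\sum_{j=0}^t\big(|Z^j|-|X^j|\big)\ge
\Big(\frac1y-\frac{n_1}{n_0}\Big)\Delta_0+\sum_{j=1}^{t-1}\Big(1-\frac{n_{j+1}}{n_j}\Big)\Delta_j+\Delta_t .
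\]
All coefficients on the right are positive. So every colony holds at least as much length in $Z$ as in $X$, and strictly more if one of its members gains. The total length is fixed, so nobody gains.

\medskip\noindent\emph{Step 4. The loss.}
Give each colony of level $s<L$ the share $\theta_s=\frac16(2/3)^s$ of every part of its interval. Give each of the two types of level $L$ a quarter of the whole cake. This is feasible, because colonies of one level do not overlap and $\sum_s\theta_s\le1/2$. Assign any remainder arbitrarily.

Within a colony of level $s<L$, give half of its share to type $d$ and divide the other half equally among the other $d$ types. Since $\int f_j\ge d^2$, type $d$ obtains $\theta_sd^2/2$ instead of $2d\varepsilon_s$. Every other type obtains at least $\theta_sd/2$ instead of $3\varepsilon_s$. With equal sharing inside types, each utility is multiplied by at least
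\[
\frac{\theta_sd_s}{6\varepsilon_s}\ge\frac1{36}\Big(\frac23\Big)^s\cdot4R\Big(\frac34\Big)^s\cdot2^s=\frac R9 .
\]
At level $L$, the first type obtains $1/8$ instead of at most $\varepsilon_L$, and the second obtains $3/8$ instead of at most $3\varepsilon_L/2$. As $\varepsilon_L\le1/R$, we conclude that $LF(X)\ge R/9$.
\end{proof}

\begin{table}[ht]
\centering
\caption{Worst cases when an envy-free allocation is improved. The entry $\Theta(\sqrt n)$ assumes distinct peaks, and $n-1$ is a supremum.}
\label{t:summary}
\begin{tabular}{lcc}
\toprule
 & Envy ratio needed & Loss factor left at a\\
 & for Pareto optimality & constrained optimum\\
\midrule
Common slope & $\Theta(\sqrt n)$ & at most 10\\
Arbitrary slopes & $n-1$ & $\Theta(\log n)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

Every envy-free and Pareto optimal allocation is an improvement on the Wang--Wu allocation, but an intermediate improvement can put all such allocations out of reach. MWW is an example. Once agents are entitled to their MWW utilities, efficiency can require an envy ratio of order $\sqrt n$ under a common slope and of order $n$ under two slopes, and both orders are tight. We have not tried to optimize the constants.

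\begin{thebibliography}{99}

\bibitem[Aziz et~al.(2026)]{ahlz}
Aziz, H., He, Z., Lu, X., Zhou, K., 2026. Fair allocation of divisible goods under non-linear valuations. arXiv:2607.15613.

\bibitem[Barman and Rathi(2020)]{br}
Barman, S., Rathi, N., 2020. Fair cake division under monotone likelihood ratios. arXiv:2006.00481.

\bibitem[Bertsimas et~al.(2011)]{bft}
Bertsimas, D., Farias, V., Trichakis, N., 2011. The price of fairness. Operations Research 59, 17--31.

\bibitem[Bhardwaj et~al.(2020)]{bko}
Bhardwaj, B., Kumar, R., Ortega, J., 2020. Fairness and efficiency in cake-cutting with single-peaked preferences. Economics Letters 190, 109064.

\bibitem[Brams et~al.(2012)]{brams}
Brams, S., Feldman, M., Lai, J., Morgenstern, J., Procaccia, A., 2012. On maxsum fair cake divisions. In: Proceedings of AAAI 2012.

\bibitem[Caragiannis et~al.(2022)]{cgps}
Caragiannis, I., Gkatzelis, V., Psomas, A., Schoepflin, D., 2022. Beyond cake cutting: Allocating homogeneous divisible goods. arXiv:2201.04662.

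\bibitem[Caragiannis et~al.(2012)]{ckkk}
Caragiannis, I., Kaklamanis, C., Kanellopoulos, P., Kyropoulou, M., 2012. The efficiency of fair division. Theory of Computing Systems 50, 589--610.

\bibitem[Feldman and Kirman(1974)]{fk}
Feldman, A., Kirman, A., 1974. Fairness and envy. American Economic Review 64, 995--1005.

\bibitem[Goldman and Sussangkarn(1978)]{gs}
Goldman, S., Sussangkarn, C., 1978. On the concept of fairness. Journal of Economic Theory 19, 210--216.

\bibitem[Immorlica et~al.(2017)]{ilwm}
Immorlica, N., Lucier, B., Weyl, G., Mollner, J., 2017. Approximate efficiency in matching markets. In: Proceedings of WINE 2017.

\bibitem[Wang and Wu(2019)]{ww}
Wang, C., Wu, X., 2019. Cake cutting with single-peaked valuations. In: Proceedings of COCOA 2019.

\bibitem[Weller(1985)]{weller}
Weller, D., 1985. Fair division of a measurable space. Journal of Mathematical Economics 14, 5--17.

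\end{thebibliography}

\end{document}
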